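\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\transp}{^{\mathrm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The worst-case precision of second-order conic systems with integer data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract.} We determine how large Renegar's condition number
can be for a well-posed second-order conic system with integer data. With
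$m$ rows, $r$ Lorentz cones and $L$-bit entries, where $L$ is at least
logarithmic in the dimensions, the worst value of its logarithm is
$(\Theta(m/r))^rL$. For each fixed $r\ge2$ the order is therefore exactly
$m^rL$. Just writing down a solution can take this many bits, even when the
problem is to find a common point of $r$ ellipsoids.}
\end{quote}

\section{Introduction}\label{s:intro}

The cost of an interior-point method, in iterations and in digits, is
usually bounded through the logarithm of a condition number. For a
well-posed linear system with integer data, Cramer's rule shows that this
logarithm is polynomial in the input size. Second-order conic systems have
no such bound, since a chain of small cones can square a number repeatedly.
That example uses many cones, and it leaves open what can happen with a few
large ones.

The systems we consider are the homogeneous pair
$$
  \begin{array}{l} Ax=0,\\ x\succeq_K 0,\end{array}
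  \quad({\rm P})
  \qquad\qquad
  \begin{array}{l} A\transp y+s=0,\\ s\succeq_K 0,\end{array}
  \quad({\rm D})
$$
where $A\in\R^{m\times n}$ and
$K=\LL_{n_1}\times\dots\times\LL_{n_r}\subset\R^n$ is a product of $r$
Lorentz cones $\LL_p=\{(x_0,\bar x)\in\R\times\R^p:x_0\ge\|\bar x\|\}$.
A solution is {\em strict} if $x$, respectively $s$, is interior to $K$.
Let $\rho_P(A)$ be the infimum of $\|\Delta A\|$ over the perturbations for
which (P), with data $A+\Delta A$, has no strict solution. Define
$\rho_D(A)$ likewise from (D). The condition number of
Renegar~\cite{Renegar} is
$$
   C(A)=\frac{\|A\|}{\max\{\rho_P(A),\rho_D(A)\}},
$$
and $A$ is {\em well-posed} when it is finite.

Cucker, Pe\~na and Roshchina~\cite{CPR} gave a variable-precision algorithm
which finds a strict solution of (D) or an approximate solution of (P).
For a fixed primal accuracy it performs $\Oh(\sqrt r\log(rC(A)))$
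iterations, on numbers with $\Oh(\log(m+n)+\log C(A))$ bits. These bounds
treat the number $r$ of cones as a parameter separate from the dimensions,
and so they suggest a question. If $A$ has integer entries, how many bits
can a system with $r$ cones require?

Let $C_{\max}$ be the largest finite value of $C(A)$ over all products
$K\subset\R^n$ of $r$ Lorentz cones and all $A\in\Z^{m\times n}$ with
entries of absolute value at most $2^L$. We prove that
\begin{equation}\label{eq:summary}
  \frac L4\left(\frac{m}{16r}\right)^r
  \;\le\;\log C_{\max}\;\le\;
  3L\left(\frac{8m}{r}\right)^r
\end{equation}
whenever $r\ge2$, $m\ge16r$, $n\ge\bfc\,rm$ and $L\ge24+6\log n$, where
$\bfc\ge1$ is a universal constant. Thus two cones can require order $m^2L$
bits, three cones order $m^3L$ bits, and so on. No bound of the form
$f(r)\,{\rm poly}(m,n,L)$ holds.

The lower bound is not peculiar to the condition number. In our dual
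feasible examples every nonzero solution has two coordinates which are
distinct but whose relative difference is at most $2^{-\mathcal B}$, where
$\mathcal B$ is the left side of~\eqref{eq:summary}. Any algorithm which
returns a floating-point solution needs $\mathcal B$ bits for its output.
For each fixed $r\ge2$, the worst-case precision of the algorithm
in~\cite{CPR} on integer data is therefore optimal up to a constant factor.
Theorem~\ref{main_th} gives the full statement.

Logarithms are in base 2. The symbol $\|\cdot\|$ denotes the Euclidean norm
and its operator norm. For a polynomial $f$, $\|f\|_1$ is the sum of the
moduli of its coefficients. Vectors of $\R^n$ are split along the cones as
$s=(s_1,\dots,s_r)$ with $s_i=(s_{i0},\bar s_i)$, and $\one$ is a vector of
ones.

Upper bounds of this general kind have a long history. Porkolab and
Khachiyan~\cite{PK} bounded solutions and infeasibility gaps of
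semidefinite systems, and Blanco, Magron and
Mart\'{\i}nez-Ant\'on~\cite{BMM} refined their analysis for $p$-order
cones. Complexity bounds of the shape $m^{\Oh(r)}$ for $r$ quadratic
constraints are due to Grigoriev and Pasechnik~\cite{GP}, following
Barvinok~\cite{Barvinok}. Nie and Ranestad~\cite{NR} computed the generic
algebraic degree of such problems, and Jeronimo, Perrucci and
Tsigaridas~\cite{JPT} obtained separation bounds without genericity. Our
upper bound adapts the method of~\cite{JPT}.

The main contribution is the matching lower bound. A large algebraic degree
does not by itself produce small numbers, and the examples in~\cite{JPT}
are nonconvex and have as many equations as unknowns. The convex examples
we know descend from Khachiyan's chain $y_{i+1}\ge y_i^2$;
see~\cite{BDH,PT}. There each constraint doubles the number of digits. One
might expect that a convex quadratic constraint can do no more, because
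$r$ such constraints obey an error bound whose exponent is controlled by
$r$ alone~\cite{WP}. By~\eqref{eq:summary}, each cone can in fact multiply
the number of digits by a constant times $m/r$. The closest precedent we
know for $r=2$ is the construction by Abrams, Landau, Pommersheim and
Srivastava~\cite{ALPS} of nonsymmetric integer matrices with two
eigenvalues at distance $2^{-\Omega(m^2L)}$, which builds on the
polynomials of Mignotte~\cite{Mignotte}. Our construction uses two
classical ideas. One, from filter design, is to cascade sections which have
a common impedance and different attenuations~\cite{Zobel}. The other is
the Hurwitz--Radon composition of sums of squares~\cite{Shapiro}.

Section~\ref{s:upper} replaces $C(A)$ by the value of a max-min problem and
bounds this value away from zero. Section~\ref{s:lower} states the main
theorem, describes the ill-conditioned systems and analyzes them.
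Section~\ref{s:main} assembles these estimates into a proof of the theorem.

\section{A separation bound for integer second-order systems}\label{s:upper}

For $y\in\R^m$ put $s(y)=-A\transp y$ and
$$
  \phi_A(y)=\min_{1\le i\le r}\bigl(s_{i0}(y)-\|\bar s_i(y)\|\bigr),
  \qquad
  \tau(A)=\max_{\|y\|_\infty=1}\phi_A(y).
$$
The function $\phi_A$ is concave and positively homogeneous. A vector $y$
solves (D) when $\phi_A(y)\ge0$, and strictly when $\phi_A(y)>0$. A change
$\Delta s$ in $s(y)$ changes $\phi_A(y)$ by at most $\sqrt2\|\Delta s\|$.

\begin{lemma}\label{lem:margin}
If $\tau(A)>0$ then $\rho_D(A)\ge\tau(A)/\sqrt{2m}$ and $\rho_P(A)=0$.
If $\tau(A)<0$ then $\rho_P(A)\ge|\tau(A)|/\sqrt{2m}$ and $\rho_D(A)=0$.
If $\tau(A)=0$ then $A$ is not well-posed.
\end{lemma}

\begin{proof}
The systems (P) and (D) are never both strictly feasible. If (P) is not
strictly feasible, separating $\ker A$ from the interior of $K$ gives a
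solution $y\ne0$ of (D), so that $\tau(A)\ge0$. The first two assertions
now follow from $|\tau(A+\Delta A)-\tau(A)|\le\sqrt{2m}\,\|\Delta A\|$.

If $\tau(A)=0$ then $\rho_D(A)=0$. Take $y\ne0$ with $\phi_A(y)=0$ and an
interior point $e$ of $K$. For every $\epsilon>0$, $y$ is a strict solution
of (D) for $A-\epsilon ye\transp$. Hence $\rho_P(A)=0$ as well.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $r\le m$, let $A\in\Z^{m\times n}$ have entries of absolute value at
most $2^L$, and put $B=16nm^34^L$. If $\tau(A)\ne0$ then
$$
   \frac{\sqrt{2m}\,\|A\|}{|\tau(A)|}\le B^{(8m/r)^r}.
$$
\end{lemma}

We prove Lemma~\ref{lem:sep} in \S\ref{s:pfsep}, after collecting the tools
in \S\ref{s:res}.

\subsection{A few facts on resultants}\label{s:res}

\begin{proposition}\label{prop:res}
Let $1\le\kappa\le p$. Consider $p$ bilinear forms $f_1,\dots,f_p$ in
$(x,\lambda)\in\C^p\times\C^\kappa$, together with $\kappa-1$ quadratic
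forms $f_{p+1},\dots,f_{p+\kappa-1}$ in $x$. There is an integer polynomial
$\Res$ in their coefficients with the following properties.
\begin{description}
\item[(a)] It vanishes if and only if the $f_i$ have a common zero with
$x\ne0$ and $\lambda\ne0$.
\item[(b)] It is homogeneous in the coefficients of each $f_i$, of degree
$\delta_i=2^{\kappa-1}\binom{p-1}{\kappa-1}$ for $i\le p$ and
$\delta_i=2^{\kappa-2}\binom{p}{\kappa-1}$ for $i>p$.
\item[(c)] $|\Res(f)|\le\prod_i\|f_i\|_1^{\delta_i}$.
\end{description}
\end{proposition}

For $\kappa=1$ this is the determinant. In general it is the bihomogeneous
resultant, whose degrees are B\'ezout numbers; see~\cite{GKZ} and
\cite[\S2.3]{JPT}. Part (c) is \cite[Lemma~1.3]{Sombra}. The hypothesis
made there, that the family of supports be essential, holds because
$\kappa\le p$.

\begin{proposition}[{\cite[Lemma~3]{JPT}}]\label{prop:cauchy}
There is an $r\times m$ matrix $(g_{ij})$ of integers with
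$1\le g_{ij}\le2(m+r)$ all of whose square submatrices are nonsingular.
\end{proposition}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{s:pfsep}

Write $\tau=\tau(A)$. Among the maximizers defining $\tau$, choose one,
$y^\circ$, with as many coordinates equal to $\pm1$ as possible. For these
coordinates substitute $y_j=y_j^\circ x_1$, and call the other coordinates
$x_2,\dots,x_p$. Then $p\le m$, and each coordinate of $s$ becomes an
integer linear form in $x$ with $\|\cdot\|_1\le m2^L$.

On the affine space $X=\{x_1=1\}$ the point $y^\circ$ is a local maximizer
of $\phi_A$, and hence a global one. The set of maximizers on $X$ is
bounded. Otherwise a segment of maximizers starting at $y^\circ$ would
reach a point of the cube with one more coordinate equal to $\pm1$. By
concavity, all superlevel sets of $\phi_A$ on $X$ are compact.

Let $P_i(x)=\sum_{j\le p}g_{ij}x_j^2$, with $g_{ij}$ as in
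Proposition~\ref{prop:cauchy}. For $\epsilon>0$ the functions
$$
  \psi_i(x)=s_{i0}(x)-\varrho_i(x),\qquad
  \varrho_i(x)=\sqrt{\|\bar s_i(x)\|^2+\epsilon P_i(x)},
$$
are smooth on $X$, and $\min_i\psi_i\le\phi_A$. So $\min_i\psi_i$ attains
its maximum $\tau_\epsilon$ on $X$, at a point $x_\epsilon$. Since
$\min_i\psi_i(y^\circ)\le\tau_\epsilon\le\tau$, we have
$\tau_\epsilon\to\tau$ as $\epsilon\to0$.

Consider the indices $i$ with $\psi_i(x_\epsilon)=\tau_\epsilon$. The
gradients of these $\psi_i$ with respect to $x_2,\dots,x_p$ are linearly
dependent at $x_\epsilon$, since otherwise some direction would increase
all of them. Let $I$ index a minimal dependent subfamily, so that
$\kappa=|I|\le\min\{r,p\}$. Along a suitable sequence $\epsilon\to0$ the
set $I$ is constant. Define
$$
  Q_i(x)=\|\bar s_i(x)\|^2+\epsilon P_i(x)-(s_{i0}(x)-\theta x_1)^2 .
$$
For $\theta=\tau_\epsilon$ and $i\in I$ we have $Q_i=0$ and
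$\partial_jQ_i=-2\varrho_i\partial_j\psi_i$ at $x_\epsilon$, for all
$j\ge2$. Hence some $\lambda\neq0$ satisfies
$\sum_{i\in I}\lambda_i\partial_jQ_i(x_\epsilon)=0$ for $j\ge2$, and
Euler's identity gives the same equation for $j=1$. Let $I'$ be $I$ with
one element removed, and let $R(\theta,\epsilon)\in\Z[\theta,\epsilon]$ be
the resultant of the system
\begin{equation}\label{eq:kkt}
  \sum_{i\in I}\lambda_i\partial_jQ_i(x)=0\quad(1\le j\le p),
  \qquad Q_i(x)=0\quad(i\in I').
\end{equation}
We have shown that $R(\tau_\epsilon,\epsilon)=0$ along the sequence.

We claim that $R\ne0$. Put $\delta=\sum_i\delta_i$. The coefficient of
$\epsilon^\delta$ in $R$ is the resultant of~\eqref{eq:kkt} with $P_i$ in
place of $Q_i$. In that system the first equations read
$x_j\sum_{i\in I}\lambda_ig_{ij}=0$. If $\lambda\ne0$, at most $\kappa-1$
of these sums vanish, so $x$ has at most $\kappa-1$ nonzero coordinates.
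The $\kappa-1$ equations $P_i(x)=0$ then force $x=0$. This proves the
claim.

For complex $\theta,\epsilon$ of modulus one,
$\|Q_i\|_1\le n(m2^L+1)^2+4m^2\le8nm^24^L$. Every form in~\eqref{eq:kkt}
thus has norm at most $B$. By Proposition~\ref{prop:res}(c) and Cauchy's
integral formula, the coefficients of $R$ are at most $B^\delta$ in
absolute value. Divide $R$ by the largest possible power of $\epsilon$ and
let $\epsilon\to0$. This exhibits $\tau$ as a root of a nonzero integer
polynomial with the same bound on its coefficients. As $\tau\neq0$, we get
$|\tau|\ge1/(1+B^\delta)\ge1/(2B^\delta)$.

Since $\sqrt{2m}\|A\|\le B/2$, it remains to check that
$\delta+1\le(8m/r)^r$. For $0\le j\le r$ we have
$2^j\binom pj\le(2{\rm e}m/r)^r$, and therefore
$$
  \delta=\kappa2^{\kappa-1}\binom p\kappa
        +(\kappa-1)2^{\kappa-2}\binom p{\kappa-1}
  \le r\left(\frac{2{\rm e}m}r\right)^r .
$$
The inequality $r(2{\rm e})^r+1\le8^r$, valid for all integers $r\ge1$,
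finishes the proof. \qed

\section{Ill-conditioned systems with few cones}\label{s:lower}

We will build a function $F(\lambda,y)$ which is affine in
$\lambda\in\R^{r-1}$ and convex quadratic in $y$. Its restrictions to the
$r$ vertices of a simplex in $\lambda$-space are our constraints, so
$\lambda$ plays the role of the Lagrange multipliers. Each multiplier will
raise a small number to a power of order $m/r$ and pass the result to the
next.

This gives a point with very small coordinates. To get an ill-conditioned
system we also need the {\em value} $\max_\lambda\min_yF$ to be very small,
so all larger contributions to it must cancel exactly. The two identities
of \S\ref{s:ladders} provide this cancellation.

\subsection{Ladders and couplings}\label{s:ladders}

Fix $r\ge2$, a number $0<\eta\le1/(128r^2)$, and $k=2^h$ with $h\ge2$. Put
$d=r-1$. The vector $\lambda$ ranges over $\Omega=[-\eta,\eta]^d$.

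There are $h+1$ symmetric signed permutation matrices $\Gamma_i$ of order
$k$ which anticommute pairwise. Indeed, start from the matrix $(1)$, and
double the order by passing from the $\Gamma_i$ to the matrices
$\left(\begin{smallmatrix}\Gamma_i&0\\0&-\Gamma_i\end{smallmatrix}\right)$
together with
$\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$.
For a vector $b$ with at most $h+1$ coordinates, the matrix
$\Gamma(b)=\sum_ib_i\Gamma_i$ satisfies
\begin{equation}\label{eq:HR}
   \Gamma(b)\transp\Gamma(b)=\|b\|^2I .
\end{equation}

A {\em group} is a nonempty set $J\subseteq\{1,\dots,d\}$ with $D\le h$
elements. Let $\omega$ be its largest element. Give $\omega$ the weight
$\beta_\omega=2$ and every other $j\in J$ the weight $\beta_j=1$. Write
$\ip{x}{x'}_J=\sum_{j\in J}\beta_jx_jx'_j$ and $\|x\|_J^2=\ip xx_J$, so
that $\|\one\|_J^2=D+1$. We set
$$
   \mu=\mu_J(\lambda)=\sqrt{1-\|\lambda\|_J^2},\qquad \nu=1-\mu .
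$$
Let $b^J$ be the list of the $\lambda_j$, $j\in J$, with $\lambda_\omega$
written twice. To each {\em type} $j\in J\cup\{0\}$ we attach the following
affine functions of $\lambda$:
$$
\begin{array}{llll}
 j\in J:&\ell=1+\lambda_j,&\ell'=1-\lambda_j,
        &b=b^J\text{ with one copy of $\lambda_j$ deleted};\\[2pt]
 j=0:&\ell=1+\eta,&\ell'=1/(1+\eta),&b=b^J .
\end{array}
$$
All types of the group satisfy the same relation
\begin{equation}\label{eq:match}
   \ell\ell'-\|b\|^2=\mu^2 .
\end{equation}
The {\em ratio} of type $j$ is $t_j=(\ell-\mu)/(\ell+\mu)$.

\begin{definition}
A {\em ladder} of a given group and type, from $\xi_0$ to $\xi_k$, is the
function
$$
  E=\ell\|\xi^-\|^2+\ell'\|\xi^+\|^2+\ell\|z\|^2
     -2z\transp\Gamma(b)\xi^+ .
$$
Here $\xi_1,\dots,\xi_{k-1}\in\R$ and $z\in\R^k$ are new variables, private
to the ladder, and $\xi^\pm\in\R^k$ are given by
$\xi^\pm_l=\xi_{l-1}\pm\xi_l$.
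\end{definition}

A ladder is affine in $\lambda$. The square root $\mu$ appears only when we
complete squares.

\begin{lemma}\label{lem:ladder}
A ladder of type $j$ satisfies
$$
  E=\frac{(\ell+\mu)^2}{\ell}\sum_{l=1}^k(\xi_l-t_j\xi_{l-1})^2
    +\frac1\ell\|\ell z-\Gamma(b)\xi^+\|^2+2\mu(\xi_0^2-\xi_k^2).
$$
\end{lemma}

\begin{proof}
By \eqref{eq:HR} and \eqref{eq:match},
$$
 E-\frac1\ell\|\ell z-\Gamma(b)\xi^+\|^2
  =\ell\|\xi^-\|^2+\frac{\mu^2}\ell\|\xi^+\|^2
  =\frac1\ell\|\ell\xi^--\mu\xi^+\|^2+2\mu\,(\xi^-)\transp\xi^+ .
$$
Now $\ell\xi_l^--\mu\xi^+_l=-(\ell+\mu)(\xi_l-t_j\xi_{l-1})$, and
$(\xi^-)\transp\xi^+=\sum_l(\xi_{l-1}^2-\xi_l^2)$ telescopes.
\end{proof}

When its squares vanish, a ladder multiplies $\xi_0$ by $t_j^k$. The second
building block ties the ratios $t_j$ to variables $w_j$. Define
\begin{equation}\label{eq:U}
  U_J=D-2\ip{\one}{w}_J+\|w\|_J^2
     =\sum_{j\in J}(1-\beta_jw_j)^2-2w_\omega^2 .
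\end{equation}
The {\em coupling} of $J$ is the function
$$
  G_J=-2U_J+4\ip\lambda w_J
      -\frac4D\bigl(1+\ip\one\lambda_J\bigr)\|w\|_J^2 ,
$$
which is again affine in $\lambda$. Put $\zeta_j=\lambda_j+\nu$ for
$j\in J$, and $\alpha=2+2\ip\one\lambda_J+D\nu$. Note that $\alpha>0$ on
$\Omega$, and that $t_j=\zeta_j/(\zeta_j+2\mu)$ for $j\in J$.

\begin{lemma}\label{lem:coupling}
\begin{description}
\item[(a)] We have
$\displaystyle G_J=-\frac2{D\alpha}\|D\zeta-\alpha w\|_J^2-2\mu U_J$.
\item[(b)] There is a continuous map from $[0,\eta^2]^J$ to
$[-3\eta^2,3\eta^2]^J$, sending $(w_j)$ to $(\lambda_j)$, for which
$D\zeta=\alpha w$. For these values $0<t_0\le\eta$ and
$0\le t_j\le\frac32w_j$ $(j\in J)$, and $t_j>0$ whenever $w_j>0$.
\end{description}
\end{lemma}

\begin{proof}
From $\|\lambda\|_J^2=\nu(2-\nu)$ we get
$$
 \|\zeta\|_J^2=\nu(2-\nu)+2\nu\ip\one\lambda_J+(D+1)\nu^2=\nu\alpha .
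$$
Consequently
\begin{align*}
 \frac1\alpha\|D\zeta-\alpha w\|_J^2
  &=D^2\nu-2D\ip\lambda w_J-2D\nu\ip\one w_J+\alpha\|w\|_J^2\\
  &=D\nu U_J-2D\ip\lambda w_J+2\bigl(1+\ip\one\lambda_J\bigr)\|w\|_J^2 .
\end{align*}
Multiplying by $-2/D$ and subtracting $2\mu U_J$ gives (a).

For (b) we use a stereographic parametrization. Define
$$
 \hat\alpha=\frac{2}{1-\frac2D\ip\one w_J+\frac{D+2}{D^2}\|w\|_J^2},\qquad
 \hat\zeta=\frac{\hat\alpha w}D,\qquad
 \hat\nu=\frac{\hat\alpha\|w\|_J^2}{D^2},\qquad
 \lambda_j=\hat\zeta_j-\hat\nu .
$$
The denominator of $\hat\alpha$ lies in $[1-4\eta^2,1+6\eta^4]$. Hence
$1.9\le\hat\alpha\le2.1$, $0\le\hat\nu\le5\eta^4$ and
$|\lambda_j|\le3\eta^2$. By construction
$\|\hat\zeta\|_J^2=\hat\nu\hat\alpha$ and
$\hat\alpha-2\ip\one{\hat\zeta}_J+(D+2)\hat\nu=2$, so
$$
 \|\lambda\|_J^2
 =\hat\nu\bigl(\hat\alpha-2\ip\one{\hat\zeta}_J+(D+1)\hat\nu\bigr)
 =\hat\nu(2-\hat\nu).
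$$
Thus $\nu=\hat\nu$, $\zeta=\hat\zeta$ and
$\alpha=2+2\ip\one\zeta_J-(D+2)\nu=\hat\alpha$. The assertions on the
ratios follow from $t_j=\zeta_j/(\zeta_j+2\mu)$ with $2\mu\ge1.9$, and from
$t_0=(\eta+\nu)/(2+\eta-\nu)$.
\end{proof}

\subsection{The main theorem and the construction}\label{s:construction}

We now state the main result and describe the systems behind its second
part. The proof is completed in Section~\ref{s:main}.

\begin{theorem}\label{main_th}
There is a universal constant $\bfc\ge1$ such that the following holds for
all positive integers $m,n,r,L$.
\begin{description}
\item[(a)] Assume $r\le m$ and put $T=(16nm^34^L)^{(8m/r)^r}$. Let
$K\subset\R^n$ be a product of $r$ Lorentz cones, and let
$A\in\Z^{m\times n}$ be well-posed with entries of absolute value at most
$2^L$. Then $C(A)\le T$. If {\rm(D)} is strictly feasible, it has a strict
solution $y\in\Z^m$ with $\|y\|_\infty\le T$.
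\item[(b)] Assume $r\ge2$, $m\ge16r$, $n\ge\bfc\,rm$ and $L\ge24+6\log r$,
and put
$$
   \mathcal B=\frac L4\left(\frac m{16r}\right)^r .
$$
There are well-posed matrices $A^P,A^D\in\Z^{m\times n}$, each with its
product of $r$ Lorentz cones and with entries of absolute value at most
$2^L$, such that {\rm(P)} is strictly feasible for $A^P$, {\rm(D)} is
strictly feasible for $A^D$, and
$$
   C(A^P)\ge2^{\mathcal B},\qquad C(A^D)\ge2^{\mathcal B}.
$$
Moreover, every nonzero solution $y$ of {\rm(D)} for $A^D$ satisfies
\begin{equation}\label{eq:close}
   0<y_1<y_2\le(1+2^{-\mathcal B})\,y_1 .
\end{equation}
\end{description}
\end{theorem}

The estimate \eqref{eq:summary} follows, because $\log(16nm^3)\le L$ under
its hypotheses.

\begin{remark}
Two distinct positive binary floating-point numbers with $p$-bit
significands differ by a factor larger than $1+2^{-p}$, whatever the range
of exponents. So \eqref{eq:close} forces $p>\mathcal B$ on any algorithm
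which outputs a strict solution of (D) in this format. Conversely, for
fixed $r$ and fixed primal accuracy, part (a) bounds both the number of
bits and the number of iterations in~\cite{CPR} by $\Oh(m^r(L+\log mn))$.
The scaling of the blocks of $A$ to equal Frobenius norm, assumed there,
changes $\log C(A)$ by only $\Oh(L+\log mn)$.
\end{remark}

\begin{remark}
For $A^D$, the slice $y_1=1$ of (D) is an intersection of $r$ ellipsoids
with nonempty interior. By Lemma~\ref{lem:dominant} below, the axes of each
ellipsoid differ by a factor less than 5. Yet at every rational point of
the intersection, $y_2$ has denominator at least $2^{\mathcal B}$. The
slice $y_2-y_1=1$ is a strictly feasible affine system of $r$ second-order
constraints all of whose solutions have $y_1\ge2^{\mathcal B}$.

The theorem concerns condition numbers and explicit solutions. It gives no
lower bound on the time needed only to decide feasibility. We have not
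tried to narrow the gap between the constants $1/16$ and $8$.
\end{remark}

The construction takes integers $r\ge2$, $m\ge16r$ and $H\ge128r^2$.

\begin{quote}
{\bf Construction} $F(r,m,H)$
\begin{description}
\item[(i)] Let $d=r-1$ and $\eta=1/H$. Let $k=2^h$ be the largest power of
two with $4kr\le m$. Split $\{1,\dots,d\}$ into groups of consecutive
integers, the first with at most $h$ elements and the others with exactly
$h$.
\item[(ii)] In every group except the last, call the largest element
{\em idle}. Call all other indices {\em active}. Let $\pi$ send each active
index to the next one, and $d$ to the smallest one.
\item[(iii)] Introduce variables $v_1,\dots,v_d$, and $w_j$ for active $j$.
For idle $j$ put $w_j=0$.
\item[(iv)] For each active $j$, take a ladder in the group of $j$ from
$1-\beta_jw_j$ to $\frac32w_{\pi(j)}$. Its type is $j$ if $j\ne d$, and $0$
if $j=d$.
\item[(v)] For each $j\in\{1,\dots,d\}$, take a ladder in the group of $j$
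whose type is the largest element of that group. It ends at $v_j$ and
starts at
$$
 \begin{cases}
   1&\text{if $j$ is idle},\\
   \frac12w_d&\text{if $j$ is active and $\pi(j)=d$},\\
   \frac32w_{\pi(j)}&\text{otherwise}.
 \end{cases}
$$
\item[(vi)] Add a vector $y'$ of further variables to bring their total to
$m-1$, and let $y\in\R^{m-1}$ collect them all. Let $F(\lambda,y)$ be the
sum of all the ladders, all the couplings $G_J$, and $\|y'\|^2$.
\end{description}
\end{quote}

Let $a$ be the number of active indices. There are $a+d$ ladders, and steps
(iii)--(v) create $2k(a+d)\le4kd<m$ variables, so step (vi) is possible.
There are $d-a$ idle indices, one for each group after the first. Hence
$h(d-a)\le d$, and
\begin{equation}\label{eq:N}
   k^a(k-1)\ge\tfrac12k^{a+1}\ge\tfrac12k^r2^{-d}=N,
   \qquad\text{where }N:=\left(\frac k2\right)^r
   \ge\left(\frac m{16r}\right)^r .
\end{equation}
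For fixed $r$ and large $m$ there is a single group and no idle index. The
reader may keep this case in mind; several groups are needed only to make
the bound uniform in $r$.

Our $r$ constraints will be $F(\lambda^i,y)\le0$, where $\lambda^i$ is
$\eta$ times the $i$th unit vector for $i\le d$, and
$\lambda^r=-\eta\one$. For the primal feasible example we use instead
$$
   F^+(\lambda,y)=F(\lambda,y)+3\|v\|^2 .
$$

\subsection{Analysis of the coefficients}

Homogenize $F(\lambda,\cdot)$ with a new variable $y_0$, and let
$M(\lambda)$ be the symmetric matrix of order $m$ of the quadratic form
$y_0^2F(\lambda,y/y_0)+y_0^2$. Both lemmas of this subsection also hold,
with the same proofs, for $F^+$ in place of $F$.

\begin{lemma}\label{lem:dominant}
For $\lambda\in\Omega$, $M(\lambda)$ is the sum of a diagonal matrix with
diagonal entries in $[1,9]$ and a matrix whose absolute row sums are at
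most $\frac12$. In particular, it is diagonally dominant and its
eigenvalues lie in $[\frac12,\frac{19}2]$.
\end{lemma}

\begin{proof}
First replace $(\ell,\ell',b)$ by $(1,1,0)$ in every ladder, and $\lambda$
by $0$ in every coupling. A ladder becomes
$$
   2\xi_0^2+4(\xi_1^2+\dots+\xi_{k-1}^2)+2\xi_k^2+\|z\|^2,
$$
and a coupling becomes $-2U_J-\frac4D\|w\|_J^2$. For each $j$, exactly one
ladder starts at $1-\beta_jw_j$, and by~\eqref{eq:U} its term $2\xi_0^2$
cancels against $-2U_J$. What remains is diagonal. The coefficient of
$w_j^2$ is $\frac92+\frac92-\frac4D$ for active $j\ne d$, and
$\frac92+\frac12+4-\frac8D$ for $j=d$, where $D$ is the size of the group
of $j$. All other coefficients, including that of the added $y_0^2$, lie in
$\{1,2,4,5\}$.

The discarded part consists of the terms
$$
 (\ell-1)(\xi^-_l)^2,\qquad(\ell'-1)(\xi_l^+)^2,\qquad(\ell-1)z_l^2,\qquad
 \pm2b_iz_{l'}\xi_l^+
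$$
from the ladders, where $l'$ is determined by $i$ and $l$, and the terms
$$
 4\beta_j\lambda_jy_0w_j,\qquad -\tfrac4D\ip\one\lambda_J\,\beta_jw_j^2
$$
from the couplings. Since $\|\xi^\pm_l\|_1\le4$, each term has
$\|\cdot\|_1\le16\eta$. As $b$ has at most $r$ coordinates, a pair
$\xi_l^\pm$ occurs in at most $r+2$ terms. Thus $y_0$ occurs in at most
$d(r+3)$ terms, a variable $z_l$ in at most $r+1$, and any other variable
in at most $3(r+2)+2$. None of these counts exceeds $4r^2$, so the row sums
are at most $64r^2\eta\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:integer}
There are a positive integer $q\le H^3/16$ and integer matrices
$R_1,\dots,R_r$ such that $R_i\transp R_i=q^2M(\lambda^i)$. Their entries
are at most $H^3/4$ in absolute value, and together they have $\Oh(rm)$
rows.
\end{lemma}

\begin{proof}
Let $D_1,D_2$ be the sizes of the first and last groups, and put
$q=4H(H+1)D_1D_2\le8H^2r^2\le H^3/16$. This clears all denominators, so
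$S=q^2M(\lambda^i)$ is an integer matrix. We have
$$
 x\transp Sx=\sum_{j<l}|S_{jl}|\bigl(x_j+{\rm sign}(S_{jl})x_l\bigr)^2
   +\sum_j\Bigl(S_{jj}-\sum_{l\ne j}|S_{jl}|\Bigr)x_j^2 .
$$
By Lemma~\ref{lem:dominant} the weights are integers in $[0,10q^2]$.
Writing each nonzero weight as a sum of four squares gives $R_i$, with
entries at most $\sqrt{10}\,q\le H^3/4$ and at most four rows per nonzero
entry of $S$.

For $i\le d$ each vector $b$ has at most two nonzero coordinates, so $S$
has $\Oh(m)$ nonzero entries. For $i=r$ it has $\Oh(rm)$.
\end{proof}

\subsection{Analysis of the feasibility gap}

Let $\Psi(\lambda,y)$ be the sum of $\|y'\|^2$, the first two summands in
Lemma~\ref{lem:ladder} for every ladder, and the first summand in
Lemma~\ref{lem:coupling}(a) for every group. Thus $\Psi$ is a combination,
with smooth coefficients, of squares of smooth functions. We call these
functions the {\em residuals}.

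\begin{lemma}\label{lem:cancel}
For $\lambda\in\Omega$,
$$
   F(\lambda,y)=\Psi(\lambda,y)-2\sum_J\mu_J(\lambda)\sum_{j\in J}v_j^2 .
$$
\end{lemma}

\begin{proof}
Sum $\xi_0^2-\xi_k^2$ over the ladders of a group $J$. For active $j$, the
end of the ladder from step (iv) cancels the start of the ladder from step
(v), unless $\pi(j)=d$. In that case they leave
$(\frac14-\frac94)w_d^2=-2w_d^2$. This exceptional $j$ belongs to the last
group: it is $d$ if $d=1$, and otherwise it is $d-1$, because the last
group then has at least two elements. In every other group $w_\omega=0$.
In all cases the sum is
$$
  \sum_{j\in J}(1-\beta_jw_j)^2-2w_\omega^2-\sum_{j\in J}v_j^2
  =U_J-\sum_{j\in J}v_j^2 .
$$
Now add the identities of Lemmas~\ref{lem:ladder}
and~\ref{lem:coupling}(a). The terms $2\mu_JU_J$ cancel.
\end{proof}

\begin{lemma}\label{lem:point}
There is a point $(\lambda^*,y^*)$, with
$\|\lambda^*\|_\infty\le3\eta^2$, at which all residuals vanish. At this
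point $v_j^*=0$ outside the last group. Moreover, $y$ has a coordinate
$\chi$ such that, with $\varepsilon=\|v^*\|$,
$$
   0<18\varepsilon\le\chi^*\le\tfrac12H^{-N}.
$$
\end{lemma}

\begin{proof}
Let the active $w_j$ range over $[0,\eta^2]$. Applying
Lemma~\ref{lem:coupling}(b) in every group defines $\lambda$, and hence all
ratios, as continuous functions of $w$. The ratios lie in $[0,\eta]$. Write
$j'$ for the type used in step (iv) for the index $j$. The equations
\begin{equation}\label{eq:fixed}
   w_{\pi(j)}=\tfrac23(1-\beta_jw_j)\,t_{j'}^{\,k}\qquad(j\text{ active})
\end{equation}
ask for a fixed point of a continuous map of $[0,\eta^2]^a$ into itself.
Brouwer's theorem provides one. Call it $w^*$, and let $\lambda^*$ be the
corresponding value of $\lambda$.

In each ladder, with ratio $t$, put $\xi_l=t^l\xi_0$ for $1\le l\le k$ and
$z=\Gamma(b)\xi^+/\ell$. In step (iv) this agrees with the prescribed end,
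by~\eqref{eq:fixed}. In step (v) it defines $v_j^*$. With $y'=0$, all
residuals vanish.

Let $j_1<\dots<j_a=d$ be the active indices and put $j_0=0$. We have
$0<t_0\le\eta$. By induction on $i$, \eqref{eq:fixed} and
Lemma~\ref{lem:coupling}(b) give
$$
   w^*_{j_i}>0,\qquad
   0<t_{j_i}\le\tfrac32w^*_{j_i}\le t_{j_{i-1}}^{\,k}.
$$
Therefore $0<t_d\le\eta^{k^a}$.

In a group other than the last, $w_\omega=0$ gives $t_\omega=0$, and so
$v_j^*=0$. In the last group the ladders of step (v) have ratio $t_d$, and
their starting values lie in $(0,\frac32\eta^2]$. Pick one with the largest
starting value $\xi_0^*$, and let $\chi$ be its variable $\xi_{k-1}$. Then
$\chi^*=\xi_0^*t_d^{k-1}\le\frac12H^{-N}$ by~\eqref{eq:N}, while
$0<\varepsilon\le\sqrt r\,\xi^*_0t_d^k\le\sqrt r\,\eta\chi^*\le\chi^*/18$.
\end{proof}

\begin{lemma}\label{lem:gap}
The point $\lambda^*$ is a convex combination of
$\lambda^1,\dots,\lambda^r$. For all $i$ and all $y\in\R^{m-1}$,
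\begin{description}
\item[(a)] $F(\lambda^i,y^*)\le-\varepsilon^2$ and
$F^+(\lambda^i,y^*)\le2\varepsilon^2$;
\item[(b)] $F(\lambda^*,y)\ge
\frac12\bigl(\|y-y^*\|-4\varepsilon\bigr)^2-10\varepsilon^2$;
\item[(c)] $F^+(\lambda^*,y)>0$.
\end{description}
\end{lemma}

\begin{proof}
The barycentric coordinates of $\lambda^*$ are
$\sigma_r=(1-\sum_j\lambda^*_j/\eta)/r$ and
$\sigma_i=\sigma_r+\lambda_i^*/\eta$ for $i\le d$. They are positive
because $|\lambda_j^*|/\eta\le3\eta\le1/(4r)$.

Since the residuals vanish at $(\lambda^*,y^*)$, so do $\Psi$ and its
gradient in $(\lambda,y)$. Let $J$ be the last group and
$\mu^*=\mu_J(\lambda^*)\le1$. By Lemma~\ref{lem:cancel}, $F(\cdot,y^*)$ has
the same value and gradient at $\lambda^*$ as $-2\varepsilon^2\mu_J$. But
$F(\cdot,y^*)$ is affine, so
$$
   F(\lambda,y^*)
   =-2\varepsilon^2\,\frac{1-\ip{\lambda^*}{\lambda}_J}{\mu^*}
   \qquad\text{for all }\lambda .
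$$
Since $|\ip{\lambda^*}{\lambda^i}_J|\le3r\eta^3\le\frac12$, part (a)
follows.

At $y^*$ the quadratic polynomial $F(\lambda^*,\cdot)$ has value
$-2\mu^*\varepsilon^2$ and a gradient of norm $4\mu^*\varepsilon$. By
Lemma~\ref{lem:dominant} its quadratic part is at least
$\frac12\|\cdot\|^2$. Hence
$$
  F(\lambda^*,y)\ge-2\varepsilon^2-4\varepsilon\|y-y^*\|
   +\tfrac12\|y-y^*\|^2,
$$
which is (b).

By Lemma~\ref{lem:cancel}, the quadratic part of $\Psi(\lambda^*,\cdot)$ is
no smaller than that of $F(\lambda^*,\cdot)$. Thus
$\Psi(\lambda^*,y)\ge\frac12\|y-y^*\|^2$ and
$$
  F^+(\lambda^*,y)\ge\Psi(\lambda^*,y)+\|v\|^2
  \ge\tfrac12\|y-y^*\|^2+\|v\|^2 .
$$
The right side is positive because $v^*\ne0$.
\end{proof}

\section{Proof of the main result}\label{s:main}

Part (a) of Theorem~\ref{main_th} follows from the two lemmas of
Section~\ref{s:upper}. For part (b) we write the constraints of
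Section~\ref{s:lower} in conic form, and then show that a very small change
in the aperture of the cones reverses their feasibility.

\begin{proof}[Proof of Theorem~\ref{main_th}]
(a) Since $A$ is well-posed, Lemma~\ref{lem:margin} gives $\tau(A)\ne0$ and
$C(A)\le\sqrt{2m}\|A\|/|\tau(A)|$. By Lemma~\ref{lem:sep} this is at most
$T$. If (D) is strictly feasible then $\tau(A)>0$. Let $y^\circ$ attain
$\tau(A)$, and obtain $y\in\Z^m$ by rounding $Ty^\circ$ towards zero. Then
$\|y\|_\infty\le T$ and $\phi_A(y)>T\tau(A)-\sqrt{2m}\|A\|\ge0$.

\medskip
(b) Put $H=2^{\lfloor L/3\rfloor}$. Then $H\ge128r^2$ and
$2^{L/4}\le H\le2^{L/3}$, so \eqref{eq:N} gives $H^N\ge2^{\mathcal B}$.
Carry out the construction of \S\ref{s:construction}, and take $q$ and
$R_i$ from Lemma~\ref{lem:integer}. For a suitable universal $\bfc$, we can
append zero rows to $R_1$ so that the vectors
\begin{equation}\label{eq:slacks}
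   s_{i0}=qy_0,\qquad \bar s_i=R_i\binom{y_0}{y}\qquad(i=1,\dots,r)
\end{equation}
have $n$ coordinates in total. As unknowns we use the vector
$\tilde y\in\R^m$ with $\tilde y_1=y_0$ and $\tilde y_2=y_0+\chi$, followed
by the other coordinates of $y$. Define $A^D$ by
$s=-(A^D)\transp\tilde y$. Define $A^P$ in the same way from $F^+$. Both
are integer matrices with entries at most $H^3/2\le2^L$ in absolute value.

Let $A$ be either matrix. For $|\gamma|<1$, let $A_\gamma$ be obtained by
replacing $qy_0$ in~\eqref{eq:slacks} with $\sqrt{1+\gamma}\,qy_0$. This
changes $r$ entries of the first row of $A$, each equal to $-q$, so
\begin{equation}\label{eq:pert}
   \|A_\gamma-A\|\le|\gamma|\,q\sqrt r\le|\gamma|\,\|A\| .
\end{equation}
The $R_i$ are injective by Lemma~\ref{lem:dominant}. Hence a nonzero
solution of (D) for $A_\gamma$ has $y_0>0$, and we may scale it to $y_0=1$.
For $A^D_\gamma$ the system then reads
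\begin{equation}\label{eq:level}
   F(\lambda^i,y)\le\gamma\qquad(i=1,\dots,r),
\end{equation}
and strict solutions correspond to strict inequalities. By
Lemma~\ref{lem:gap}, \eqref{eq:level} implies $F(\lambda^*,y)\le\gamma$,
and likewise for strict inequalities. The same holds for $A^P_\gamma$ with
$F^+$ in place of $F$.

Consider $A^D$. By Lemma~\ref{lem:gap}(a), $y^*$ is a strict solution of
\eqref{eq:level} for $\gamma=0$. Lemma~\ref{lem:margin} then shows that
$A^D$ is well-posed and that $\rho_P(A^D)=0$. By Lemma~\ref{lem:gap}(b)
there is no strict solution for $\gamma=-10\varepsilon^2$. From
\eqref{eq:pert} and Lemma~\ref{lem:point} we obtain
$$
   C(A^D)\ge\frac1{10\varepsilon^2}\ge H^N\ge2^{\mathcal B}.
$$
If $y$ solves \eqref{eq:level} for $\gamma=0$, Lemma~\ref{lem:gap}(b) gives
$$
  \|y-y^*\|\le(4+\sqrt{20})\,\varepsilon\le9\varepsilon\le\chi^*/2 .
$$
Thus $0<\chi\le\frac32\chi^*\le2^{-\mathcal B}$. Since
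$\tilde y_2/\tilde y_1=1+\chi$, this proves~\eqref{eq:close}.

Finally, consider $A^P$. By Lemma~\ref{lem:gap}(c), (D) has no nonzero
solution, that is, $\tau(A^P)<0$. By Lemma~\ref{lem:margin}, $A^P$ is
well-posed, (P) is strictly feasible, and $\rho_D(A^P)=0$. For
$\gamma=3\varepsilon^2$, Lemma~\ref{lem:gap}(a) shows that (D) is strictly
feasible for $A^P_\gamma$, so (P) is not. By~\eqref{eq:pert},
$C(A^P)\ge1/(3\varepsilon^2)\ge2^{\mathcal B}$.
\end{proof}

\section*{List of main symbols}

\begin{tabular}{ll}
$A$, $K$, $r$, $L$, $\rho_P(A)$, $\rho_D(A)$, $C(A)$
   & Section~\ref{s:intro}\\
$\phi_A$, $\tau(A)$, $B$ & Section~\ref{s:upper}\\
$d$, $k$, $h$, $\eta$, $\Omega$, $\Gamma(b)$ & \S\ref{s:ladders}\\
$J$, $D$, $\omega$, $\beta_j$, $\mu_J$, $t_j$, $U_J$, $G_J$
   & \S\ref{s:ladders}\\
$\bfc$, $T$, $\mathcal B$ & Theorem~\ref{main_th}\\
$H$, $\pi$, $a$, $N$, $v$, $w$, $F$, $F^+$, $\lambda^i$
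   & \S\ref{s:construction}\\
$q$, $R_i$ & Lemma~\ref{lem:integer}\\
$\lambda^*$, $y^*$, $\chi$, $\varepsilon$ & Lemma~\ref{lem:point}
\end{tabular}

\end{document}
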